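# One More Label: Exact Guarantees and Fast Rates for Backward Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward conformal prediction fixes the size of a prediction set and reports its coverage. When the sets are learned from $n$ calibration points, their coverage can fall short of the best in a class by order $n^{-1/2}$. We show that a small increase in size replaces this loss by the error made on noiseless data, for every learning algorithm. Suppose that an algorithm makes at most $d$ misses in expectation when run sequentially on some unknown subpopulation of mass $\beta$. The rest of the population is arbitrary. Using the algorithm as a black box, with sets larger by a factor $c>1$, we obtain miscoverage at most

$$1-\beta+(1+o(1))\,\frac{d\log(n/d)}{\eta\, n},\qquad\text{where}\quad \frac{e^\eta-1}{\eta}=c .$$

The rate and the constant are both optimal. The reported level is computed by cross-validation on a subset of the calibration data, which may be chosen after seeing them. It satisfies the marginal and the post-hoc coverage guarantees exactly, under exchangeability alone. For sets of at most $\mathcal T$ labels, one additional label suffices.

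## 1 Introduction

Conformal prediction [Vovk et al., 2005] uses calibration points $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, to build a set $\hat C(X_{\rm test})$ that contains $Y_{\rm test}$ with a prescribed probability. The set may be too large to act on. Gauthier et al. [2025] therefore proposed *backward* conformal prediction, in which the size is prescribed and a data-dependent miscoverage level $\tilde\alpha$ is reported. They consider two guarantees, a marginal one and a post-hoc one:

$$\mathbb P\big(Y_{\rm test}\notin\hat C(X_{\rm test})\big)\le\mathbb E[\tilde\alpha], \tag{1}$$

$$\mathbb E\left[\frac{\mathbb 1\{Y_{\rm test}\notin\hat C(X_{\rm test})\}}{\tilde\alpha}\right]\le1. \tag{2}$$

They obtain (2) from an e-value, and (1) up to a Taylor approximation. They then estimate $\mathbb E[\tilde\alpha]$ by leave-one-out, with error $O_P(n^{-1/2})$, under a stability assumption on the size rule.

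Once the size is fixed, the next question is *how much coverage can be attained and certified within it*. To increase coverage, one would like to fit the sets to the calibration data. But the set that covers the most calibration points owes part of its lead to chance. For a class of complexity $d$, existing guarantees lose order $\sqrt{d/n}$ in coverage [Bai et al., 2022, Gao et al., 2025], and this loss is unavoidable at the given size.

We show that the loss comes from holding the size exactly fixed. If two sets are too close to tell apart, each covers points that the other misses. A little extra size, spent on the runner-up, then recovers more than a wrong choice can lose. Our main result extends this observation to arbitrary algorithms, with no model class and no stability assumption.

**Definition 1.1 (Size-constrained learner).** Let $\mathcal Y$ be finite or countable. A *predictor* is a function $f:\mathcal X\times\mathcal Y\to[0,1]$, where $f(x,y)$ is the probability of including $y$ in the set for $x$. Its miscoverage under a distribution $P$ is $L_P(f):=1-\mathbb E_P f(X,Y)$. It *obeys the budget* $\mathcal T:\mathcal X\to(0,\infty)$ if
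$$\sum_y f(x,y)\le\mathcal T(x)\quad\text{for all }x.$$
A *learner* $\mathcal A$ with budget $\mathcal T$ maps every finite sequence of examples, including the empty one, to such a predictor. We identify deterministic predictors with subsets of $\mathcal X\times\mathcal Y$.

For a distribution $Q$, let $r_m(Q)$ be the expected miscoverage under $Q$ of $\mathcal A$ trained on $m$ independent draws from $Q$. Then
$$R_m(Q):=\sum_{k=0}^{m-1}r_k(Q)$$
is the expected number of misses when $m$ draws are predicted one after another.

Suppose the data are i.i.d. from $P=\beta Q+(1-\beta)Q'$, where $R_n(Q)\le d$ and $1\le d\le n$. None of $\beta$, $Q$ and $Q'$ is known, and $Q'$ is arbitrary. An oracle that covered $Q$ perfectly would guarantee miscoverage $1-\beta$. For any $c>1$, we construct a set with budget $c\mathcal T$ and a level $\tilde\alpha$ that satisfy (1), (2) and

$$\mathbb E[\tilde\alpha]\le1-\beta+\frac{d\log(en/d)}{\eta\,n}+\frac{(c+2)d}{n},\qquad \frac{e^\eta-1}{\eta}=c. \tag{3}$$

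No method can improve the constant $1/\eta$. Taking $Q$ to be the part of $P$ covered by the best member of a class shows that, with slightly larger sets, arbitrary noise costs only logarithmic factors in the rate.

**Diagnosis.** Suppose a clinician can examine four candidate diagnoses. With $\mathcal T=3$ and $c=4/3$, our lists of four compete with the best lists of three in any parametric class, at rate $1/n$ up to logarithms. This requires no margin or noise condition.

**Forecasting.** An analyst discards the days that a demand model fits badly and cross-validates on the rest. Even if the discarded days are counted as misses, the resulting error rate is optimistic. We give an explicit correction that makes it a valid level for a slightly larger set, however the days were selected.

## 2 Method

The method has three parts: an inequality that converts size into coverage, weights on the subsamples of the calibration set, and a reported level. All functions and suprema are assumed measurable. We write $[t]=\{1,\dots,t\}$.

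### 2.1 Trading size for coverage

Fix $c>1$. Let $\eta>0$ solve $e^\eta-1=c\eta$, and put $\lambda:=e^\eta-1$. Then $\log c\le\eta\le2\log c$, and $\eta\sim2(c-1)$ as $c\to1$. For every $u\in[0,1]$,

$$\log(1+\lambda u)\le\min\{\eta,\lambda u\}=\eta\min\{1,cu\}. \tag{4}$$

Suppose several sets are weighted by $e^{\eta\times(\text{points covered})}$, and a fraction $u$ of the weight covers the next point. The left side of (4) is the increase in the logarithm of the total weight. The right side is $\eta$ times the coverage obtained by inflating the inclusion probabilities by $c$. The second-order term responsible for square-root rates is absent.

Inclusion probabilities are turned into a set by systematic sampling [Madow, 1949]. Place half-open intervals of lengths $f(x,y)$ end to end, starting at $0$. Draw $U$ uniformly in $[0,1)$, and include $y$ if its interval meets $U+\mathbb Z$. Each $y$ is included with probability $f(x,y)$, and the set always has at most $\lceil\sum_yf(x,y)\rceil$ labels. For a constant integer budget $\mathcal T$ and $c=1+1/\mathcal T$, our sets therefore never exceed $\mathcal T+1$ labels.

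### 2.2 Weighting subsamples

We would like to train $\mathcal A$ only on the points drawn from $Q$. Guessing which points these are costs order $n$ bits, which is too much. The weights below avoid most of this cost.

Fix a retention rate $\kappa\in(0,1-e^{-\eta}]$ and a parameter $\rho\in(0,1]$, and put $\mu:=\kappa e^\eta\le\lambda$. Given a sequence $z_1,z_2,\dots$, let $f_J$ be the output of $\mathcal A$ on the subsequence indexed by $J$. Start from $w_0(\varnothing)=1$. For $J\subseteq[t-1]$, set

$$
\begin{aligned}
w_t(J)&:=w_{t-1}(J)\,\big(1+(\lambda-\mu)f_J(z_t)\big),\\
w_t(J\cup\{t\})&:=w_{t-1}(J)\,\mu\,\big(f_J(z_t)+\rho\big).
\end{aligned}\tag{5}
$$

With $W_t:=\sum_{J\subseteq[t]}w_t(J)$, define

$$u_t:=\frac1{W_t}\sum_{J\subseteq[t]}w_t(J)f_J,\qquad v_t:=\min\{1,cu_t\}. \tag{6}$$

The predictor $u_t$ obeys $\mathcal T$, so $v_t$ obeys $c\mathcal T$.

Skipping a point never lowers a weight, so outliers can be ignored at no cost. A covered point multiplies the combined weight of the two branches by at least $e^\eta$. The small factor $\rho$ is paid only to retain a point that the current fit misses. Following the right subpopulation thus costs $\log(1/\rho)$ for each *miss* that the learner trains on.

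### 2.3 Leave-one-out level

Let $I$ index a subset of the calibration points. Visit these points in uniformly random order. At each point $z$, record $1-f(z)$, where $f$ is the output of $\mathcal A$ on the points retained so far. Then retain $z$ with probability $\kappa$, independently of everything else. Let $M(I)$ be the expected sum of the recorded values, over the order and the retention decisions. Each point is scored by a fit that leaves it out.

The level associated with $I$ is

$$\alpha(I):=\frac{n+1-|I|+\gamma M(I)}{n+1}+c\rho,\qquad\gamma:=1+\frac{\kappa\log(1/\rho)}{\eta}. \tag{7}$$

The test point and the discarded points count as misses. The cross-validated misses on $I$ are multiplied by $\gamma$.

> **Algorithm 1: Inflated backward conformal prediction**
>
> **Input:** calibration set, test feature $X_{\rm test}$, learner $\mathcal A$ with budget $\mathcal T$, parameters $c,\kappa,\rho$.
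>
> 1. Shuffle the calibration set, and draw $\tau$ uniformly in $\{0,\dots,n\}$.
> 2. Compute $v_\tau$ from the first $\tau$ points using (5) and (6).
> 3. Draw $\hat C(X_{\rm test})$ from $v_\tau(X_{\rm test},\cdot)$ by systematic sampling.
> 4. Choose any $\hat I\subseteq[n]$, and set $\tilde\alpha:=\alpha(\hat I)$.
>
> **Output:** the set $\hat C(X_{\rm test})$, of size at most $\lceil c\mathcal T(X_{\rm test})\rceil$, and the level $\tilde\alpha$.

The set does not depend on $\hat I$, which serves only as a witness for the level.

## 3 Theoretical analysis

Full proofs are in Appendix B.

### 3.1 Classes of finite VC dimension

We first treat a case in which two fits suffice. Let $\mathcal H$ be a class of deterministic predictors with a constant integer budget $\mathcal T$. Let $\Pi$ be its growth function as a family of subsets of $\mathcal X\times\mathcal Y$.

**Proposition 3.1.** *Let the calibration points be i.i.d. from $P$. Let $h_1\in\mathcal H$ cover as many of them as possible, and let $h_2\in\mathcal H$ cover as many as possible of those that $h_1$ misses. Let $\hat f$ output $h_1(x)$, together with one uniformly drawn label of $h_2(x)\setminus h_1(x)$ if there is one. With probability at least $1-\delta$,*

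$$L_P(\hat f)\le\inf_{h\in\mathcal H}L_P(h)+16(\mathcal T+1)\,\frac{2\log\Pi(2n)+\log(8/\delta)}{n}.$$

To see why, let $a$ be the mass that a competitor covers and $h_1$ misses. For VC dimension $d$, the competitor can lead by about $\sqrt{ad/n}$ at most. The extra label gains about $a/\mathcal T$. The difference is at most of order $\mathcal Td/n$, up to a logarithm.

### 3.2 General case

That argument needs uniform convergence, which can fail for learnable classes and is unavailable for a black box. Algorithm 1 does not need it. Let $\hat v_D$ be the mean of $v_\tau$ over Step 1, for a calibration set $D$.

**Theorem 3.2 (Exact validity).** *For every learner and every $z_1,\dots,z_{n+1}$,*

$$\frac1{n+1}\sum_{j=1}^{n+1}\big(1-\hat v_{z_{-j}}(z_j)\big)\le\min_{I\subseteq[n+1]}\alpha(I), \tag{8}$$

*where $z_{-j}$ omits the $j$-th point and $\alpha(I)$ is given by (7). Consequently, if the calibration and test points are exchangeable, Algorithm 1 satisfies (1) and (2) for every data-dependent choice of $\hat I$.*

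Inequality (8) bounds the leave-one-out miscoverage on every data set. Its proof bounds the total weight from above using (4), and from below by keeping only the subsamples contained in $I$.

The next result shows that the level is small.

**Theorem 3.3 (Oracle inequality).** *Let the data be i.i.d. from $P$, and let $\hat I$ minimize (7) over subsets of $[n]$. Take any decomposition $P=\beta Q+(1-\beta)Q'$. Let $\Phi$ be concave and nondecreasing on $[0,n]$, with $R_m(Q)\le\Phi(m)$ for $m=0,\dots,n$. Then*

$$\mathbb P\big(Y_{\rm test}\notin\hat C(X_{\rm test})\big)\le\mathbb E[\tilde\alpha]\le1-\beta+\gamma\,\frac{\Phi(\kappa n)}{\kappa n}+\frac1{n+1}+c\rho. \tag{9}$$

*In particular, if $R_n(Q)\le d$ with $1\le d\le n$, the choices $\kappa=1-e^{-\eta}$ and $\rho=d/n$ give (3).*

The choice $\rho=1/n$ requires no knowledge of $d$, and gives (3) with $\log(en)$ in place of $\log(en/d)$.

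The ratio $\Phi(m)/m$ bounds the learner's average error over its first $m$ clean examples. For large $n$ we may take $\rho=1/n$ and $\kappa=\eta/\log n$, so that $\gamma=2$. In this sense, $n$ contaminated examples are worth about $\eta n/\log n$ clean ones. Smaller values of $\kappa$ bring $\gamma$ as close to $1$ as desired.

Now let $\mathcal H$ be any family of subsets of $\mathcal X\times\mathcal Y$. Call $Q$ *realizable* if $L_Q(h)=0$ for some $h\in\mathcal H$. With infima taken over learners with budget $\mathcal T$, define

$$r_m(\mathcal H,\mathcal T):=\inf_{\mathcal A}\sup_{Q\text{ realizable}}r_m(Q),\qquad R_n(\mathcal H,\mathcal T):=\inf_{\mathcal A}\sup_{Q\text{ realizable}}R_n(Q),$$

$$\mathcal E_n(\mathcal H,\mathcal T):=\inf_{\mathcal A}\sup_P\Big\{\mathbb E\,L_P\big(\mathcal A(Z_1,\dots,Z_n)\big)-\inf_{h\in\mathcal H}L_P(h)\Big\}.$$

The first two quantities describe noiseless learning. The third is the excess miscoverage under arbitrary noise. A learner can be chosen separately for each sample size, so $R_n(\mathcal H,\mathcal T)\le\sum_{m<n}r_m(\mathcal H,\mathcal T)$.

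**Corollary 3.4.** *For every class $\mathcal H$, every budget $\mathcal T$ and every $c>1$, with $d=\max\{1,R_n(\mathcal H,\mathcal T)\}$,*

$$r_n(\mathcal H,c\mathcal T)\le\mathcal E_n(\mathcal H,c\mathcal T)\le\frac{d\log(en/d)}{\eta\,n}+\frac{(c+2)d}{n}.$$

**Remark 3.5 (No inflation).** One may predict with $u_\tau$ in place of $v_\tau$. This amounts to running $\mathcal A$ on one randomly selected subsample, so it can preserve any constraint that the outputs of $\mathcal A$ satisfy. Theorems 3.2 and 3.3 then hold with $\eta/8$ added to the level and to the bounds. Taking $\eta=\sqrt{d\log(en/d)/n}\le1$ gives an excess of at most $6\sqrt{d\log(en/d)/n}$, whatever the budget and the number of labels.

The preceding bounds average over the calibration set. A different construction gives a fast rate conditionally on it.

**Theorem 3.6.** *Let $\mathcal A$ output deterministic sets with a constant integer budget $\mathcal T$. For every $d\ge1$ and $\delta\in(0,1)$, there is a method using at most $\mathcal T+1$ labels with the following property. If the calibration points are i.i.d. from $P=\beta Q+(1-\beta)Q'$ and $R_n(Q)\le d$, then with probability at least $1-\delta$ its output satisfies*

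$$L_P(\hat f)\le1-\beta+C\,\frac{\mathcal T d\log(2n/\delta)}{n},$$

*where $C$ is a universal constant.*

### 3.3 Optimality

For integers $d,\mathcal T\ge1$, take $\mathcal X=[d]$ and $\mathcal Y=\mathbb N\times[\mathcal T]$. Let $\mathcal H_d$ consist of the predictors
$$h_s(x)=\{s_x\}\times[\mathcal T],\qquad s\in\mathbb N^d.$$
Each feature has one correct block of $\mathcal T$ labels. On realizable data, the learner that remembers the first block seen at each feature misses at most $d$ times. Hence $R_n(\mathcal H_d,\mathcal T)\le d$.

**Theorem 3.7.** *(i) For every fixed $c>1$, as $n/d\to\infty$,*

$$\mathcal E_n(\mathcal H_d,c\mathcal T)=(1+o(1))\,\frac{d\log(n/d)}{\eta\,n}.$$

*(ii) For all $\varepsilon\in[0,1]$ and $n\ge d$,*

$$\mathcal E_n\big(\mathcal H_d,(1+\varepsilon)\mathcal T\big)\ge\frac1{52}\min\left\{\sqrt{\frac dn},\ \frac d{4\varepsilon n}\right\}.$$

Any level satisfying (1) is at least the miscoverage in expectation, so these lower bounds also apply to reported levels. Part (i) shows that (3) has the optimal leading constant, even among methods designed for one known class.

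Part (ii), Corollary 3.4 and Remark 3.5 determine the worst-case rate for all $\varepsilon\in[0,1]$, up to a logarithm. The rate is $\sqrt{d/n}$ while the relative slack $\varepsilon$ is below $\sqrt{d/n}$, and $d/(\varepsilon n)$ above it.

## 4 Examples

**Lists of labels.** Charikar and Pabbaraju [2023] show that a class of classifiers is PAC learnable with lists of $k$ labels exactly when its $k$-DS dimension is finite. In that case they obtain $r_m(\mathcal H,k)=O(\mathrm{polylog}(m)/m)$, and an excess error of order $n^{-1/2}$, up to logarithms, under arbitrary noise. Apply Corollary 3.4 with $c=1+1/k$. *Every class learnable with $k$ labels is then learnable with $k+1$ labels at rate $\mathrm{polylog}(n)/n$, under arbitrary noise.*

**Slower learning curves.** Suppose $r_m(Q)=O(m^{-a})$ with $0<a<1$. Then we can take $\Phi(m)$ proportional to $m^{1-a}$. For fixed $c$, the choices $\kappa=\eta/\log n$ and $\rho=1/n$ give an excess of $O((\log n/n)^a)$ in (9).

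**Data-dependent size rules.** A fixed score and a size rule in the sense of Gauthier et al. [2025] define a learner. Theorem 3.2 applies with no condition on the rule. The expected size of our set at $x$ is at most $c$ times an average of the sizes that the rule assigns to $x$ on subsamples. Any cap that the rule obeys on all inputs is therefore inherited up to the factor $c$. The same holds for a bound on its mean size over $X$.

**Regression.** The proofs of Theorems 3.2 and 3.3 use only inclusion probabilities. They therefore apply to $\mathcal Y=\mathbb R$, with size measured by length. Let $x\in\mathbb R^p$, with $p\le n$. Let $\mathcal A$ output $\langle\theta,x\rangle+[-w/2,w/2]$, where $\theta$ has minimum norm among the parameters that cover all training points. It outputs the empty set if there is no such parameter.

Here $v_\tau(x,\cdot)$ is a step function. We round it by viewing each step as a circle and including a uniformly rotated arc of the required relative length. The finitely many endpoints are handled by coin flips. The resulting union of intervals has length at most $cw$.

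By the optimality conditions and Carathéodory's theorem, a minimum-norm solution is determined by at most $p$ training points. Any other point remains covered when it is left out. So if one parameter covers all of $I$, the $m$-th retained point is missed with probability at most $\min\{1,p/m\}$. Summing over $m$ gives $\kappa M(I)\le p\log(en/p)$. For *any* $\hat\theta$ fitted to the calibration data, the level

$$\tilde\alpha=\frac{1+\#\{i:|Y_i-\langle\hat\theta,X_i\rangle|>w/2\}}{n+1}+\frac{\gamma\,p\log(en/p)}{\kappa(n+1)}+c\rho$$

thus satisfies (1) and (2). Take $c=1+\varepsilon\le2$, $\kappa=1-e^{-\eta}$ and $\rho=1/n$. The level is then the training miss rate plus $O(p\log^2n/(\varepsilon n))$.

## 5 Conclusion

A small allowance in size changes what backward conformal prediction can achieve. Any learner can be given a level that is exactly valid and that approaches the oracle miscoverage at the learner's averaged noiseless rate, up to a logarithm. The relation $(e^\eta-1)/\eta=c$ gives the exact worst-case trade between size and coverage.

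Algorithm 1 is randomized and sums over exponentially many subsamples, so the general result is statistical and does not give an efficient procedure. Proposition 3.1 is cheap whenever empirical coverage can be maximized over the class.

Our general bound also depends on the cumulative error $R_n$. For a learning curve of order $1/m$, it gives $\log^2(n)/n$. For VC classes with bounded lists, Proposition 3.1 gives $\log(n)/n$. We do not know whether the second logarithm can be removed for all classes.

## References

- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- Y. Bai, S. Mei, H. Wang, Y. Zhou, and C. Xiong. Efficient and differentiable conformal prediction with general function classes. *ICLR*, 2022.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
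- A. Blum, A. Kalai, and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.
- C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. *ICML*, 2025.
- E. Gauthier, F. Bach, and M. I. Jordan. Backward conformal prediction. *NeurIPS*, 2025.
- S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- D. Helmbold and M. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 1995.
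- M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- J. Liu, H. Zeng, and H. Wei. Improving backward conformal prediction via non-conformity score transformation. arXiv:2602.01733, 2026.
- W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- A. Meghrazi and Y. Li. Backward conformal prediction under covariate shift. arXiv:2610.16048, 2026.
- S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. *COLT*, 2023.
- G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
- V. Vovk. Aggregating strategies. *COLT*, 1990.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.

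## Appendix A. Further related work

Within backward conformal prediction, Liu et al. [2026] transform the score to reduce the slack in Markov's inequality. Meghrazi and Li [2026] treat covariate shift, and prove (1) under a covariance condition. Both papers study the level reported for sets built from a given score. Our question is how to improve the sets as well.

Other small relaxations of a prediction problem are known to give fast rates. Bousquet and Zhivotovskiy [2021] and Neu and Zhivotovskiy [2020] obtain them by allowing a classifier to abstain at a cost slightly below $1/2$. Moran et al. [2023] show that additional labels can make regret negative for online-learnable classes. These are the closest precedents for the phenomenon studied here. Proposition 3.1 is in their spirit, and in that of the two-step estimator of Audibert [2007]. Our main results need neither finite VC dimension nor online learnability.

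Several of our tools are standard. Inequality (4) is a mixability argument in the sense of Vovk [1990]. Predicting from a random prefix goes back to Helmbold and Warmuth [1995]. The count $M(I)$ is a thinned form of progressive validation [Blum et al., 1999].

Ben-David et al. [2009] and Hanneke et al. [2023] build experts from the times at which an online learner is corrected, and Ashkezari and Ben-David [2026] weight such experts by their number of updates. These constructions use a mistake bound that holds on every realizable sequence. Wu et al. [2022] use a related construction for VC classes under random designs.

Hopkins et al. [2022] reduce agnostic to realizable learning by running a learner on all labelings, or all subsets, of a sample. For a general black box, the logarithm of the number of candidates is proportional to the sample size. With the weights (5), the corresponding cost is proportional to the number of misses, up to a logarithm. The learner needs to perform well only on i.i.d. draws from the single distribution $Q$.

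## Appendix B. Proofs for Section 3

### B.1 Classes of finite VC dimension

**Proof of Proposition 3.1.** We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron et al., 2005, Theorem 5.1]. Let $\mathcal G$ be a class of sets with growth function $\Pi_{\mathcal G}$, let $P_n$ be the empirical distribution, and put
$$\zeta=\frac{4\big(\log\Pi_{\mathcal G}(2n)+\log(8/\delta)\big)}{n}.$$
With probability at least $1-\delta$, every $G\in\mathcal G$ satisfies

$$P(G)-P_n(G)\le\sqrt{\zeta P(G)},\qquad P_n(G)-P(G)\le\sqrt{\zeta P_n(G)}.$$

On this event, $|\sqrt{P(G)}-\sqrt{P_n(G)}|\le\sqrt\zeta$. We take $\mathcal G=\{h\setminus h':h,h'\in\mathcal H\}$, for which $\Pi_{\mathcal G}\le\Pi^2$.

Fix $h\in\mathcal H$, and put $s=(\sqrt{P(h\setminus h_1)}-2\sqrt\zeta)_+$. The definitions of $h_1$ and $h_2$ give

$$P_n(h_1\setminus h)\ge P_n(h\setminus h_1),\qquad P_n(h_2\setminus h_1)\ge P_n(h\setminus h_1).$$

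Hence $P(h_1\setminus h)\ge s^2$ and $P(h_2\setminus h_1)\ge s^2$. Each label of $h_2(x)\setminus h_1(x)$ is included with probability at least $1/\mathcal T$. Therefore

$$
\begin{aligned}
L_P(\hat f)-L_P(h)&\le P(h\setminus h_1)-P(h_1\setminus h)-\frac{P(h_2\setminus h_1)}{\mathcal T}\\
&\le(s+2\sqrt\zeta)^2-s^2-\frac{s^2}{\mathcal T}\\
&\le4\zeta(\mathcal T+1).
\end{aligned}
$$

The last step maximizes over $s$. ∎

### B.2 General case

The central estimate holds for an arbitrary fixed sequence.

**Lemma B.1.** *Fix $z_1,\dots,z_N$ and $I\subseteq[N]$. Let $J\subseteq I$ contain each element of $I$ independently with probability $\kappa$, and put $a_t=f_{J\cap[t-1]}(z_t)$. Then*

$$\frac1\eta\sum_{t=1}^N\log\big(1+\lambda u_{t-1}(z_t)\big)\ge|I|-\gamma\,\mathbb E\sum_{t\in I}(1-a_t)-cN\rho. \tag{10}$$

**Proof.** Adding the two lines of (5) and summing over subsamples gives
$$W_t/W_{t-1}=1+\lambda u_{t-1}(z_t)+\mu\rho.$$
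Since $W_0=1$ and $\mu\le\lambda=c\eta$,

$$\log W_N\le\sum_{t=1}^N\log\big(1+\lambda u_{t-1}(z_t)\big)+c\eta N\rho. \tag{11}$$

For a lower bound, let $q(J)=\kappa^{|J|}(1-\kappa)^{|I|-|J|}$ be the law of $J$. Keeping only the subsamples contained in $I$ and applying Jensen's inequality gives

$$\log W_N\ge\log\mathbb E\,\frac{w_N(J)}{q(J)}\ge\mathbb E\log\frac{w_N(J)}{q(J)}.$$

The ratio $w_N(J)/q(J)$ is a product with one factor for each $t$. There are three cases.

* If $t\notin I$, the factor is $1+(\lambda-\mu)a_t\ge1$.

* If $t\in J$, the factor is $\mu(a_t+\rho)/\kappa=e^\eta(a_t+\rho)$. The weighted AM–GM inequality gives $\rho^{1-a_t}\le a_t+(1-a_t)\rho$. The factor is therefore at least $e^\eta\rho^{1-a_t}$.

* If $t\in I\setminus J$, put $B=1+\lambda-\mu=e^\eta(1-\kappa)$, so that $1\le B\le e^\eta$. By the same inequality, the factor is
$$\frac{1+(B-1)a_t}{1-\kappa}\ge\frac{B^{a_t}}{1-\kappa}=e^\eta B^{-(1-a_t)}\ge e^\eta e^{-\eta(1-a_t)}.$$

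The variable $a_t$ depends only on $J\cap[t-1]$, so it is independent of the event $\{t\in J\}$. Taking logarithms and expectations yields

$$\log W_N\ge\eta|I|-\big(\kappa\log(1/\rho)+(1-\kappa)\eta\big)\,\mathbb E\sum_{t\in I}(1-a_t).$$

The coefficient in parentheses is at most $\eta\gamma$. Comparing with (11) proves (10). ∎

**Proof of Theorem 3.2.** Put $N=n+1$ and fix $I\subseteq[N]$. Reorder the points by a uniform permutation $\pi$, and write $v^\pi_t$ for the resulting predictors. Apply Lemma B.1 to the positions occupied by $I$. When we average over $\pi$, the expectation in (10) becomes $M(I)$. By (4),

$$\frac1N\,\mathbb E_\pi\sum_{t=1}^N\big(1-v^\pi_{t-1}(z_{\pi(t)})\big)\le\alpha(I).$$

The left side scores a uniformly chosen point, using a uniformly ordered sample of the other points whose length is uniform in $\{0,\dots,n\}$. It therefore equals the left side of (8). This proves (8).

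Now let $Z_N$ be the test point, and let $\alpha^*>0$ be the minimum in (8) for $Z_1,\dots,Z_N$. It is a symmetric function of these points. For any nonnegative symmetric function $g$ of them, exchangeability and (8) give

$$\mathbb E\big[\mathbb 1\{Y_{\rm test}\notin\hat C(X_{\rm test})\}\,g\big]=\mathbb E\bigg[\frac gN\sum_{j=1}^N\big(1-\hat v_{Z_{-j}}(Z_j)\big)\bigg]\le\mathbb E[\alpha^*g].$$

Every choice of $\hat I\subseteq[n]$ satisfies $\tilde\alpha\ge\alpha^*$. Taking $g=1$ proves (1), and taking $g=1/\alpha^*$ proves (2). ∎

For Remark 3.5, replace (4) in this proof by Hoeffding's lemma, $\log(1+\lambda u)\le\eta u+\eta^2/8$.

**Proof of Theorem 3.3.** Generate each calibration point by tossing a coin of bias $\beta$, then drawing from $Q$ on heads and from $Q'$ on tails. Let $I$ index the heads. By minimality, $\tilde\alpha\le\alpha(I)$, and $\mathbb E|I|=\beta n$.

In the definition of $M(I)$, each decision to retain a point is independent of the value recorded at that point. So $\kappa M(I)$ is the expected sum of the recorded values over the retained points. Given all the coins and the order, the retained points are i.i.d. from $Q$. Their number $V$ has law $\mathrm{Bin}(n,\beta\kappa)$. Hence

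$$\kappa\,\mathbb E M(I)=\mathbb E R_V(Q)\le\Phi(\beta\kappa n)\le\Phi(\kappa n).$$

Substituting in (7) gives (9).

For (3), take $\Phi\equiv d$, $\kappa=1-e^{-\eta}$ and $\rho=d/n$. Then $1/\kappa=1+1/\lambda\le1+1/\eta$, so

$$\frac\gamma\kappa\le1+\frac{\log(en/d)}\eta.$$

Finally, $1/(n+1)\le d/n$. ∎

**Proof of Corollary 3.4.** The first inequality follows by restricting the supremum over $P$ to realizable distributions.

For the second, fix $P$ and $h\in\mathcal H$. We may assume that $\beta:=P(h)>0$ and $d<n$, since the bound is otherwise trivial. The distribution $Q=P(\cdot\mid h)$ is realizable, $P\ge\beta Q$, and $1-\beta=L_P(h)$. For any $d'\in(d,n]$, some learner has $R_n(Q)\le d'$ for all realizable $Q$. Apply (3) to this learner, and let $d'\downarrow d$. ∎

**Proof of Theorem 3.6.** Put $B=\lceil\log_2(2/\delta)\rceil$ and $m=\lfloor n/(2B)\rfloor$. If $m=0$, the claim is trivial for large enough $C$. Otherwise, form $B$ disjoint blocks of $m$ calibration points.

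For each block and each $E\subseteq[m]$ with $|E|\le8d$, scan the block while fitting $\mathcal A$ to the retained points. At a time outside $E$, retain the point if and only if the current fit covers it. At a time in $E$, do the opposite. Let $\mathcal F$ collect all the fits used at times $1,\dots,m$ in these scans. Then
$$|\mathcal F|\le Bm(m+1)^{8d}\le(n+1)^{8d+1}.$$

Consider one block, generated with coins as in the proof of Theorem 3.3. Let $f_t$ be the fit to the points before time $t$ that were drawn from $Q$. Put

$$p_t=\beta L_Q(f_t),\qquad s_t=(1-\beta)\big(1-L_{Q'}(f_t)\big).$$

Then $L_P(f_t)=1-\beta+p_t-s_t$. Also, $\mathbb E\sum_{t\le m}p_t$ is the expected number of missed points from $Q$, which is at most $R_n(Q)\le d$.

Call $t$ an *exception* if its point comes from $Q$ and is missed by $f_t$, or comes from $Q'$ and is covered by $f_t$. Given the past, this has probability $p_t+s_t$. Let $\sigma$ be the first $t\le m$ with $s_t\ge p_t$, and put $\sigma=m+1$ if there is none. The event $\{t<\sigma\}$ is determined before point $t$ is drawn. The expected number of exceptions before $\sigma$ is therefore

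$$\mathbb E\sum_{t<\sigma}(p_t+s_t)\le2d.$$

By Markov's inequality, with probability at least $1/2$ there are at most $8d$ such exceptions and $\sum_{t\le m}p_t\le4d$. On this event, take $E$ to be the set of these exceptions. The corresponding scan retains exactly the points from $Q$ before $\sigma$, so $f_t\in\mathcal F$ for all $t\le\min\{\sigma,m\}$. If $\sigma\le m$, then $L_P(f_\sigma)\le1-\beta$. Otherwise, some $t\le m$ has $L_P(f_t)\le1-\beta+4d/m$.

The blocks are independent, and $m\ge n/(4B)$. With probability at least $1-\delta/2$, the class $\mathcal F$ thus contains a predictor with miscoverage at most $1-\beta+16dB/n$. At least $n/2$ calibration points remain, and they are independent of $\mathcal F$. Apply Proposition 3.1 to $\mathcal F$ on these points, with confidence parameter $\delta/2$ and $\Pi\le|\mathcal F|$. This adds at most

$$32(\mathcal T+1)\,\frac{(16d+2)\log(n+1)+\log(16/\delta)}n,$$

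which proves the claim. ∎

### B.3 Optimality

**Proof of Theorem 3.7.** Put $m=n/d$. Fix an integer $K\ge2$ and a real $b>0$. For $s\in[K]^d$, define $P_s$ as follows. The feature is uniform on $[d]$. Given $X=x$, the first coordinate of the label equals $k\in[K]$ with probability

$$\frac{1+b\,\mathbb 1\{k=s_x\}}{K+b}.$$

The second coordinate is independent and uniform. The predictor $h_s$ has coverage $(1+b)/(K+b)$.

Let $f$ be the output of any learner with budget $c\mathcal T$, where $c\ge1$. Put $\bar f(x,k)=\mathcal T^{-1}\sum_jf(x,(k,j))$. Then $0\le\bar f\le1$ and $\sum_k\bar f(x,k)\le c$. The coverage of $f$ at $x$ is at most $(c+b\bar f(x,s_x))/(K+b)$. Let $\xi$ be the average of $\mathbb E_{P_s}\bar f(x,s_x)$ over uniform $x$ and $s$. The worst-case excess miscoverage of the learner is at least

$$\frac{1+b-c-b\xi}{K+b}. \tag{12}$$

To bound $\xi$, let $P_s^x$ agree with $P_s$, except that the first coordinate of the label is uniform on $[K]$ at $x$. This distribution does not depend on $s_x$. Hence the average of $\mathbb E_{P_s^x}\bar f(x,s_x)$ over $s_x$ is at most $c/K$.

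Let $\Lambda$ be the log-likelihood ratio of $P_s$ to $P_s^x$ for the calibration sample. It is a sum of $n$ independent copies of

$$\mathbb 1\{X=x\}\Big(\mathbb 1\{Y\in h_s(x)\}\log(1+b)-\log(1+b/K)\Big).$$

Put $g(b)=(1+b)\log(1+b)-b$. Using $b/(K+b)\le\log(1+b/K)\le b/K$, we obtain, under $P_s$,

$$\mathbb E\Lambda\le\frac{m\,g(b)}K,\qquad\mathrm{Var}(\Lambda)\le\frac mK\Big((1+b)\log^2(1+b)+b^2\Big). \tag{13}$$

*Part (i).* The upper bound follows from Corollary 3.4, since $x\log(en/x)$ is increasing on $[1,n]$.

For the lower bound, take $b=\lambda$. Then $g(b)=\eta(1+b-c)>0$. Fix $\delta\in(0,1/2)$, and let

$$K=\left\lceil\frac{m\,g(b)}{(1-2\delta)\log m}\right\rceil.$$

By (13), $\mathbb E\Lambda\le(1-2\delta)\log m$ and $\mathrm{Var}(\Lambda)=O(\log m)$. Chebyshev's inequality gives $\mathbb P(\Lambda>(1-\delta)\log m)\to0$, uniformly in $x$ and $s$. Changing measure on the complementary event yields

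$$\xi\le m^{1-\delta}\,\frac cK+o(1)=o(1).$$

So (12) is at least

$$(1-o(1))\,\frac{g(b)}{\eta K}=(1-o(1))(1-2\delta)\,\frac{\log m}{\eta m}.$$

This holds uniformly over learners. Letting $\delta\downarrow0$ proves (i).

*Part (ii).* Here $c=1+\varepsilon\le2$. Take
$$b=\max\{4\varepsilon,m^{-1/2}\}\le4,\qquad K=\lceil8mb^2\rceil\ge8.$$
Since $g(b)\le b^2/2$, (13) gives $\mathbb E\Lambda\le1/16$. Pinsker's inequality then yields

$$\xi\le\frac cK+\sqrt{\frac1{32}}\le\frac12.$$

The numerator of (12) is at least $b/2-\varepsilon\ge b/4$. Since $mb^2\ge1$, its denominator is at most $8mb^2+5\le13mb^2$. Thus (12) is at least $1/(52mb)$, which is the stated bound. ∎
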